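# The Memory Cost of Clustering Partially Observed Graphs with Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much memory is needed to cluster a partially observed graph that can only be read as a stream. Consider the planted partition model with $n$ nodes, clusters of size $K$, observation probability $p_0$ and disagreement probability $\tau$. Chen, Jalali, Sanghavi and Xu showed that a convex program succeeds when $p_0(1-2\tau)^2\gtrsim n/K^2$, up to logarithms. They left open whether this is tight when the number of clusters grows.

Let $\gamma$ be the Kesten–Stigum ratio, which for constant $\tau$ has the order of the ratio of these two sides. We prove that any algorithm with $P$ passes and $s$ bits of memory needs $Ps=\tilde\Omega(n/\gamma)$. The bound uses no complexity assumption, allows unlimited running time, and holds across all cluster sizes, edge densities and observation probabilities. It is attained up to logarithms when $\gamma\le 1$, the two densities differ by at least a constant factor, and recovery is statistically feasible with a logarithmic margin. The Kesten–Stigum bound is thus the threshold for near-linear memory, even for $K\ll\sqrt n$, where polynomial-time algorithms beat it.

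When the two densities are close, we prove a stronger lower bound for every $\gamma\le1-\varepsilon$, still allowing polynomially many clusters. It shows that below the threshold, errors can cost far more memory than erasures.

## 1. Introduction

The task studied here is to recover the clusters of a graph when only a random subset of the node pairs is observed. Chen et al. (2014) solved it by convex optimization under the condition

$$p_0(1-2\tau)^2\ \ge\ C\,\frac{n\log^2 n}{K^2}. \tag{1}$$

They proved that (1) is necessary up to logarithms when $K=\Theta(n)$. For smaller clusters they expected the dependence on $\tau$ to be tight, but had no proof. They also left open the dependence on $p_0$ and the tradeoff between the two.

With many clusters, exhaustive search succeeds far below (1) (Chen and Xu, 2016). A matching lower bound must therefore restrict a computational resource. We restrict memory. The algorithm scans the observations several times and may compute anything, but it keeps only $s$ bits. It is called *semi-streaming* if it uses $\tilde O(n)$ bits and $\tilde O(1)$ passes, where tildes hide powers of $\log n$.

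For $\tau$ bounded away from zero, we show that (1) is the semi-streaming threshold for all cluster sizes, up to logarithms. We also determine the memory cost below that threshold when $\tau$ is constant.

### 1.1 Our Approach

Suppose that every label except that of node $i$ is known. The observations at $i$ fall into $r=n/K$ groups, one per cluster, and the algorithm must find the one group that is unusually dense. Its memory is shared among about $nr$ groups, so it holds about $s/(nr)$ bits on a typical one. We show that each such bit is worth at most $\tilde O(\gamma r)$ in squared Hellinger distance. This gives the bound $n/\gamma$.

When the densities are close there is a second obstacle. An algorithm that does not yet know the clusters cannot tell which linear combinations of a node's observations are worth keeping. We measure its knowledge by how well the labels can be predicted in sequence, and stop it when this quantity first reaches a small level. A second moment identity then shows that the quantity is at most about $\gamma$ times itself.

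### 1.2 Related Work

#### 1.2.1 Planted Partition Model

Decelle et al. (2011) predicted that recovery is computationally hard for $\gamma<1$. Inefficient algorithms do cross this threshold (Abbe and Sandon, 2016; Banks et al., 2016). Low-degree lower bounds support the prediction (Sohn and Wein, 2025; Ding et al., 2025). With more than $\sqrt n$ clusters the prediction is false in general: polynomial-time algorithms can succeed at polynomially small $\gamma$ (Chin et al., 2025; Carpentier et al., 2025). Our main lower bound applies in that regime too.

#### 1.2.2 Memory-Limited Algorithms

Yun et al. (2014) gave streaming algorithms for community detection. Wu et al. (2021) analyzed local streaming algorithms and asked about algorithms with global memory. Table 1 lists the closest lower bounds that we know. Rashtchian et al. (2021) name the block model as an open direction.

| Paper | Problem | Result |
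|---|---|---|
| Kapralov and Krachun (2019) | Max-Cut value | $s=\Omega(n)$ in one pass |
| Rashtchian et al. (2021) | Detecting a planted $k$-clique | Between $\tilde\Omega(n^2/k^4)$ and $\tilde O(n^2/k^2)$ linear queries |
| Garg et al. (2026) | Detecting a planted biclique | Multi-pass memory lower bounds |
| This paper | Recovering a planted partition | $Ps=\tilde\Theta(n/\gamma)$ in the range of Corollary 3 |

*Table 1: Unconditional lower bounds for related graph problems.*

#### 1.2.3 Techniques

Our first lower bound uses the direct sum method of Bar-Yossef et al. (2004) and the Hellinger inequality of Jayram (2009), combined as in Braverman et al. (2016). Its single-node problem is a version of the hide-and-seek problem of Shamir (2014). The idea of cutting the stream at positions that depend on the planted items is from the needle lower bound of Lovett and Zhang (2023).

Our second lower bound is a cavity argument. Its variance estimate is in the spirit of the Gap-Hamming lower bound (Chakrabarti and Regev, 2012). The algorithms are assembled from known parts: polynomial filtering of random vectors (Tremblay et al., 2016), clustering a sample and extending it (Mazumdar and Saha, 2017), and CountSketch (Charikar et al., 2002).

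## 2. Main Results

Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change.

**Definition (Planted partition model with partial observations).** Let $\sigma\in[r]^n$ be the labels and put $K=n/r$. Let $0<q\le 1/2$ and $q<p\le1$. Each pair $e$ is observed with probability $p_0$. An observed pair has $Y_e=1$ with probability $p$ if its labels agree and $q$ if they differ, and has $Y_e=0$ otherwise. Unobserved pairs have $Y_e=\,?$. Pairs are independent given $\sigma$.

Define the Kesten–Stigum ratio and the contrast by

$$\gamma=\frac{p_0(p-q)^2K^2}{n\,q(1-q)},\qquad \theta=\frac{p-q}{p}.$$

The setting of (1) is $1-p=q=\tau$, where $\gamma=p_0(1-2\tau)^2K^2/(n\tau(1-\tau))$.

**Definition (Streaming algorithm).** The pairs are put in an order that does not depend on $Y$. In each of $P$ passes, the observed pairs $(e,Y_e)$ arrive in this order. The algorithm updates an $s$-bit state by arbitrary rules, with free access to a random string. Its output $\hat\sigma\in[r]^n$ is computed from the final state.

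The *accuracy* is the fraction of correct labels under the best renaming of the output classes. An algorithm *recovers the clusters* if its expected accuracy is at least $0.9$ for every order and every $\sigma$ with cluster sizes in $[K/2,2K]$. The *memory cost* is the least value of $Ps$ among such algorithms.

### 2.1 Algorithms

Both algorithms use only the observed edges. Let $A$ be their adjacency matrix, let $J$ be the all-ones matrix, and put $p'=p_0p$, $q'=p_0q$ and $g=p'-q'$.

**Algorithm 1 (Filter).**

1. Define $\mathbf M=(A-q'(J-I)+gI)/(gK)$. It can be applied to a vector in one pass.
2. Apply $f(\mathbf M)$ to $O(\log n)$ random vectors, where $f$ is a polynomial approximation to a step function.
3. Cluster the rows of the result greedily.

**Algorithm 2 (Seed and double).**

1. Sample nodes at rate $\alpha_0=C_1p'\log n/(Kg^2)$. Store the edges inside the sample and cluster it by exhaustive search.
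2. Double the sampling rate. In one pass, sketch each new node's vector of edge counts into the known clusters. Assign the node to its heavy coordinate.
3. Repeat step 2 until all nodes are assigned.

### 2.2 Performance Analysis

**Theorem 1.** *Suppose that the cluster sizes lie in $[K/2,2K]$ and*

$$Kp_0(p-q)^2/p\ \ge\ C\log n. \tag{2}$$

*The following hold with high probability, for every order.*

*(a) If $\gamma\ge C$, Algorithm 1 has accuracy at least $0.95$. It uses polynomial time, $O(\log n)$ passes and $\tilde O(n)$ bits.*

*(b) Algorithm 2 finds the partition exactly. It uses $O(\log n)$ passes and $\tilde O\big(n+n/(\gamma\theta^2)\big)$ bits.*

Up to its logarithm, condition (2) is necessary even with unlimited memory; this follows from (4) below.

### 2.3 Lower Bounds

Our main result is the following.

**Theorem 2.** *Let $r\ge4$ and $K\ge5$ be integers.*

*(a) There is a fixed order for which every algorithm with expected accuracy at least $0.9$ on all partitions into equal clusters satisfies*

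$$Ps\ \ge\ \frac{c\,n}{\gamma\log^3 n}.$$

*(b) If $p\le100q$, then achieving this accuracy in uniformly random order requires $Ps\ge (n/\gamma)\,e^{-C\sqrt{\log n}}$.*

**Corollary 3.** *Let $r,K$ be as in Theorem 2 and assume (2). Semi-streaming recovery is possible if $\gamma\ge C$, and impossible if $\gamma\le(\log n)^{-\omega(1)}$. If $\gamma\le C$ and $\theta\ge(\log n)^{-O(1)}$, the memory cost is $\tilde\Theta(n/\gamma)$.*

The next theorem shows that the factor $\theta^{-2}$ in Theorem 1(b) is needed, and that it is needed as soon as $\gamma$ falls below one.

**Theorem 4.** *There is a universal constant $C_0$ with the following property. Let $r\ge2$ and $0<\varepsilon<1/2$. Let the labels be independent and uniform, and let the order be uniformly random. If $\gamma\le1-\varepsilon$ and*

$$Ps+n\log n\ \le\ (\varepsilon/r)^{C_0}\;n\,\min\{\theta^{-2},n\},$$

*then the expected accuracy is at most $(1+\varepsilon)/r$.*

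We comment on the roles of the parameters.

- *Observation probability.* For constant $\tau$, the cost below the threshold is $\tilde\Theta(r^2/p_0)$ whenever (2) holds. Observations and memory trade against each other in inverse proportion.
- *Cluster size.* Theorem 2 does not require $K\ge\sqrt n$. Take $p_0=p=1$, $q=n^{-1/2}$ and $K=n^{1/10}$. Two nodes have at least $K-2$ common neighbors if they share a cluster, and $O(\log n)$ otherwise, so clustering is easy in polynomial time. Its memory cost is nevertheless $\tilde\Theta(n^{13/10})$.
- *The constant.* The value $\gamma=1$ in Theorem 4 is the spectral threshold, at which the leading eigenvector starts to correlate with the clusters. See Bandeira et al. (2024) for that transition with sparse matrices and growing rank. If $\theta\le n^{-\Omega(1)}$, the theorem allows $n^{\Omega(1)}$ clusters.
- *Tradeoffs.* Condition (1) depends on erasures and errors only through $p_0(1-2\tau)^2$. The cost below the threshold does not. Take $r=n^{o(1)}$ and $\gamma\le1/2$, with (2) in force. If $\tau$ is constant and $p_0$ is small, the cost is $n^{1+o(1)}$. If $p_0=1$ and $\tau$ is near $1/2$, with the same $\gamma$, the cost is $n^{2-o(1)}$.

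## 3. Proofs

This section proves Theorems 2 and 4. Technical lemmas are in Appendix A, and Theorem 1 is proved in Appendix B. Both lower bounds concern a fixed input distribution, so we fix the algorithm's random string.

Write $d_H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This quantity is convex and satisfies $\mathrm{TV}^2\le d_H^2\le\mathrm{KL}$.

A partition of the stream into intervals defines a blackboard protocol. Each player holds one interval, runs the algorithm through it, and announces the state at its end.

### 3.1 Proof of Theorem 2

We reduce recovery to a test on a small set of pairs, bound the power of that test by information, and then choose where to cut the stream.

#### 3.1.1 Step 1: A Hard Instance and a Test

Divide the nodes into blocks $1,\dots,K$ of $r$ nodes each. In each block, give $\lfloor r/2\rfloor$ nodes type 0 and the others type 1. Label each block by an independent uniform bijection to $[r]$.

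For part (a), divide the stream into $4K$ *steps*. A pair with endpoints in blocks $u\le u'$ is placed in the step indexed by

$$\big(u+u' \bmod K,\ \text{type of the endpoint in }u,\ \text{type of the endpoint in }u'\big).$$

The order within a step is arbitrary. For part (b), give the pairs independent uniform timestamps in $[0,1]$. We condition on the timestamps, and outer expectations also average over them.

Choose a uniform node $i$, and a uniform node $i'$ of the opposite type in the same block. Let $G$ consist of the pairs $\{i,j\}$ with $\sigma_j=\sigma_{i'}$ and the pairs $\{i',j\}$ with $\sigma_j=\sigma_i$, where $j$ lies outside that block. This set has three properties.

- It has fewer than $2K$ pairs.
- In part (a), each step contains at most one of them.
- Given $\sigma$, each pair belongs to $G$ with probability at most $12/(nr)$. Indeed, it does so for at most two choices of $\{i,i'\}$, each of probability at most $6/(nr)$.

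Let $\mathbb P_\sigma$ be the law of $Y$. Let $\mathbb P^+$ be obtained from it by raising the edge probability on $G$ from $q$ to $p$. Write $M_\sigma$ and $M^+$ for the laws of the final state. We claim that

$$\mathbb E\,\mathrm{TV}(M_\sigma,M^+)\ge 1/20. \tag{3}$$

To see this, choose $j$ uniformly from the output class of $i$. Set $\hat a=\sigma_j$ if $j$ is outside the block of $i$, and abstain otherwise. Let $n_c$ be the size of output class $c$, and let $k_c$ be its number of correct nodes under the best renaming. By Cauchy–Schwarz and Jensen,

$$\mathbb P(\hat a=\sigma_i)\ge\mathbb E\,\frac1n\sum_c\frac{k_c(k_c-1)}{n_c}\ge0.81-\frac1K\ge0.61.$$

On the other hand, $\mathbb P(\hat a=\sigma_{i'})\le1/\lfloor r/2\rfloor\le1/2$.

Let $\sigma'$ be $\sigma$ with the labels of $i$ and $i'$ swapped. The triples $(\sigma,i,i')$ and $(\sigma',i,i')$ have the same law, and the rule defining $\hat a$ is the same for both. Hence $\mathbb E\,\mathrm{TV}(M_\sigma,M_{\sigma'})\ge0.11$. The two triples also define the same $\mathbb P^+$, so the triangle inequality gives (3).

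Let $\chi=p_0(p-q)^2/(q(1-q))$ be the $\chi^2$-divergence on one pair of $G$. Coupling and Pinsker's inequality give $\mathrm{TV}(\mathbb P_\sigma,\mathbb P^+)\le\min\{2Kp_0p,\sqrt{K\chi}\}$. Therefore (3) implies

$$Kp_0p\ge1/40,\qquad K\chi=\gamma r\ge1/400. \tag{4}$$

#### 3.1.2 Step 2: Information at the Ends of an Interval

For an interval $I$ of the stream, let $\partial_I$ list the states on entering and leaving $I$ in all passes. Define

$$\iota_I=\mathrm I(Y_{G\cap I};\partial_I)\quad\text{under }\mathbb P_\sigma.$$

The entropy of $\partial_I$ is at most $2Ps$. By Lemma 6(i), every fixed interval satisfies

$$\mathbb E_{i,i'}\,\iota_I\le\frac{24Ps}{nr}. \tag{5}$$

**Lemma 5.** *Fix $\sigma$, $G$ and a partition of the stream into intervals. Modify $\mathbb P_\sigma$ by giving each $Y_{G\cap I}$, independently, a law with density at most $L_I$ relative to its original law. If $M_1$ is the resulting law of the final state, then*

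$$d_H^2(M_\sigma,M_1)\le C\sum_I L_I\,\iota_I.$$

*Proof.* We use the following inequality (Jayram, 2009; Braverman et al., 2016, Lemma 2). In a private-coin blackboard protocol where each player holds one bit, the transcript laws satisfy

$$d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C\sum_I d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_I}).$$

Here $\mathbf e_I$ is the input in which only player $I$ holds a one. Let each player sample its data from the original or the modified law, according to its bit.

Fix $I$. Let $\mu$ be the original law of $Y_{G\cap I}$, and let $\Lambda\le L_I$ be the modified density. Let $\phi$ be the density of $Y_{G\cap I}$ given the transcript $\Pi$, under $\mathbb P_\sigma$. The likelihood ratio of $\Pi_{\mathbf e_I}$ to $\Pi_{\mathbf 0}$ is $R=\int\Lambda\phi\,d\mu$. With norms in $L^2(\mu)$,

$$|\sqrt R-1|=\big|\,\|\sqrt{\Lambda\phi}\|-\|\sqrt\Lambda\|\,\big|\le\sqrt{L_I}\,\|\sqrt\phi-1\|.$$

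Thus $d_H^2(\Pi_{\mathbf 0},\Pi_{\mathbf e_I})\le L_I\,\mathrm I(Y_{G\cap I};\Pi)$.

Finally, $\partial_I$ is the transcript of a two-party protocol between the data inside $I$ and the data outside. By Lemma 6(ii), these remain independent given $\partial_I$. The transcript $\Pi$ is a function of $\partial_I$ and the outside data, so $\mathrm I(Y_{G\cap I};\Pi)\le\iota_I$. ∎

The number $\iota_I$ does not depend on how the rest of the stream is cut. We may therefore choose the cuts separately for each $G$, and at random.

#### 3.1.3 Step 3: Choosing the Cuts

*Part (a), when $p/q>1+1/\log n$.* Add empty steps so that their number is a power of two, at most $8K$. For a dyadic interval $I$ of steps, let $k_I$ count the observed edges in $G\cap I$ under $\mathbb P^+$. Starting from the whole stream, bisect every interval with $k_I\ge2$. Each resulting leaf has $k_I\in\{0,1\}$, because a step contains at most one pair of $G$.

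Condition on the leaves and their counts. The leaf counts determine the counts of all ancestors, so the conditional law is a product over the leaves. On a single pair, the likelihood ratio of $\mathbb P^+$ to $\mathbb P_\sigma$ is $p/q$ at the value 1 and at most one otherwise. A leaf with count $k$ therefore has conditional density at most

$$L_I=\frac{(p/q)^k}{\mathbb P^+(k_I=k)}.$$

Convexity and Lemma 5 give

$$d_H^2(M_\sigma,M^+)\le C\sum_{I\text{ dyadic}}w_I\iota_I,\qquad w_I=\mathbb E^+[L_I\mathbf 1\{I\text{ is a leaf}\}].$$

Suppose $I$ has $\ell$ steps and sibling $I'$. It can be a leaf with count $k$ only if $k_{I'}\ge2-k$. The counts $k_I$ and $k_{I'}$ are independent, so the denominator of $L_I$ cancels:

$$w_I\le\mathbb P^+(k_{I'}\ge2)+\frac pq\,\mathbb P^+(k_{I'}\ge1)\le\frac{2\ell p_0p^2}{q}.$$

For the root, $w_I\le2p/q\le80Kp_0p^2/q$ by (4). These upper bounds do not depend on $G$. Their sum over all dyadic intervals is at most $C\theta^{-2}K\chi\log n$. Now (3) and (5) give

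$$c\le\theta^{-2}\,\gamma\log n\cdot\frac{Ps}{n}.$$

Since $\theta^{-1}\le1+\log n$, this proves the bound.

*A truncation for the other cases.* Let $\lambda\in[0,p/q]$ be the likelihood ratio on one pair. For an integer $k\ge1$, Taylor's formula gives

$$\mathbb E^+\lambda^k=\mathbb E_\sigma\lambda^{k+1}\le1+k^2(p/q)^k\chi. \tag{6}$$

Take $T$ intervals that do not depend on $G$, and let $\Lambda_I$ be the likelihood ratio on $G\cap I$. Whenever $\Lambda_I>L$, redraw $Y_{G\cap I}$ from its original law. The resulting density is at most $L+1$. If the expected number of redraws is at most $1/40$, then (3), (5) and Lemma 5 imply

$$c\le(L+1)\,T\,\frac{Ps}{nr}. \tag{7}$$

*Part (a), when $p/q\le1+1/\log n$.* Here $\chi\le1/\log^2n$. Use intervals of $\lceil1/(\chi\log n)\rceil$ steps, so that $T\le C\gamma r\log n$. With $k=\lceil\log n\rceil$, inequality (6) gives $\mathbb E^+\Lambda_I^k\le n^C$. By Markov's inequality a large constant $L$ suffices. Then (7) gives $Ps\ge cn/(\gamma\log n)$.

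*Part (b).* Take $k=\lceil\sqrt{\log n}\,\rceil$, and use $T=\lceil K\chi k^2100^k\rceil$ equal time windows. Averaging also over the timestamps,

$$\mathbb E^+\Lambda_I^k\le(1+k^2100^k\chi/T)^{2K}\le e^2.$$

Since $T\le n^C$, we can take $L=e^{Ck}$. Also $T\le\gamma r\,e^{Ck}$ by (4). Inequality (7) completes the proof of Theorem 2. ∎

### 3.2 Proof of Theorem 4

#### 3.2.1 Proof Outline and Preliminaries

Step 1 stops the algorithm when the labels begin to be predictable. Step 2 shows that the transcript removes little variance from the observations at a typical node. Step 3 bounds the variance removed in the directions of the true clusters. Step 4 converts this into a bound on predictability, and Step 5 closes the argument.

Put $\rho=(\varepsilon/r)^{C_0}$. Call a quantity *negligible*, written $\eta$, if it is at most $(r/\varepsilon)^C\rho^c$, with $c,C$ independent of $C_0$. Taking $C_0$ large makes it smaller than any prescribed fixed power of $\varepsilon/r$. The hypothesis gives $\theta^2\log n\le\rho$ and $(\log n)/n\le\rho$.

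Give the pairs uniform timestamps and cut time into $T=\lceil\rho^{-1/2}\rceil$ equal windows. The resulting protocol has

$$b=TPs\le2\rho^{1/2}n\min\{\theta^{-2},n\}$$

bits. Let $\Pi_\ell$ denote its first $\ell$ bits. Define

$$\bar p=q+\frac{p-q}{r},\quad v=\bar p(1-\bar p),\quad\delta=\frac{p-q}{\sqrt v},\quad d=np_0,\quad y_e=\frac{Y_e-\bar p}{\sqrt v}.$$

Then $\delta^2/v\le C\theta^2$, $|\delta y_e|\le C\theta$, and $\delta^2d\le(1-\varepsilon/2)r^2$.

For a label $a$, let $x(a)=\mathbf e_a-\mathbf 1/r\in\mathbb R^r$. Relative to $\mathrm{Bernoulli}(\bar p)$, an observed pair $\{i,j\}$ has density $1+\delta y_{ij}\,x(\sigma_j)_{\sigma_i}$.

Let $N_t(i)$ be the set of $j$ for which $\{i,j\}$ is observed in window $t$, and let $N(i)=\bigcup_tN_t(i)$. Put $\kappa=Cr^2/T$. With probability $1-O(1/n)$, the following hold for all $i,t$ and all $f\in[0,1]^n$:

$$\delta^2|N_t(i)|\le\kappa,\qquad\frac{\delta^2}{n}\sum_i\Big|\sum_{j\in N(i)}f_j-\frac dn\sum_jf_j\Big|\le C\delta^2(\sqrt d+1)\le\eta. \tag{8}$$

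The first is a Chernoff bound. The second follows from Bernstein's inequality, a union bound over sign vectors and $f\in\{0,1\}^n$, and convexity.

From now on, fix an observed set and timestamps satisfying (8). They are independent of $\sigma$. We have $|\delta y_e|^2\le\kappa$ and $T\kappa\le Cr^2$, and both $\kappa$ and $T\kappa^{3/2}$ are negligible.

We introduce two auxiliary variables that the algorithm does not see.

- *Noisy labels.* Independently for each $j$, let $\tilde\sigma_j=\sigma_j$ with probability $1-\alpha$, and let it be uniform otherwise. Here $\alpha=\rho^{1/4}$.
- *Informative observations.* Generate each observed $Y_e$ using a fair coin. On heads, draw it with twice its usual bias from $\bar p$, and set $Z_e=Y_e$. On tails, draw it from $\mathrm{Bernoulli}(\bar p)$, and set $Z_e=\bot$.

This preserves the law of $Y$ given $\sigma$. Moreover, $\sigma\to Z\to Y$ is a Markov chain, and $\mathbb P(Z_e=\bot\mid Y_e,\sigma)\ge1/3$. Write $Z_t$ for the part of $Z$ in window $t$, and $Z_{-i}$ for the part not incident to $i$.

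#### 3.2.2 Step 1: Stopping the Protocol

Define

$$m_j^\ell=\mathbb E[x(\tilde\sigma_j)\mid\tilde\sigma_{<j},\Pi_\ell],\qquad Q_\ell=\frac1n\sum_j|m_j^\ell|^2.$$

Note that $Q_0=0$. Let $Q_*=c_1(\varepsilon/r)^8$, where $c_1$ is a small universal constant. Let $S$ be the first $\ell$ with $Q_\ell>Q_*$, or $S=b$ if there is none. Set

$$\Pi^*=\Pi_S,\qquad m_j=m_j^{S-1},\qquad Q=Q_{S-1}\le Q_*.$$

We also need the predictors

$$m_j^*=\mathbb E[x(\tilde\sigma_j)\mid\tilde\sigma_{<j},\Pi^*],\qquad m_{j,t}^*=\mathbb E[x(\tilde\sigma_j)\mid\tilde\sigma_{<j},\Pi^*,Z_t].$$

They are all close. For every $t$,

$$\frac1n\sum_j\mathbb E\big[|m_j-m_j^*|^2+|m_j^S-m_j^*|^2+|m_{j,t}^*-m_j^*|^2\big]\le\eta. \tag{9}$$

For the first two terms, let $\pi$ be a value of $\Pi^*$ and take $\ell=|\pi|-1$ or $\ell=|\pi|$, respectively. The law of $\tilde\sigma$ given $\Pi^*=\pi$ has density at most

$$\mathbb P(\Pi_\ell=\pi_{\le\ell})\,/\,\mathbb P(\Pi^*=\pi)$$

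relative to its law given $\Pi_\ell=\pi_{\le\ell}$. The numerators sum over $\pi$ to at most $2b$. By Jensen's inequality, the expected KL divergence is at most $\log(2b)$. The chain rule and Pinsker's inequality then bound these two terms by $C\log(2b)/n$.

For the third term, view $\Pi^*$ as a two-party transcript. One party holds $Y$ and $Z$ in window $t$. The other holds everything else, including $\sigma$ and $\tilde\sigma$, and announces when to stop. Lemma 6(ii) gives

$$\mathrm I(\tilde\sigma;Z_t\mid\Pi^*)\le\mathrm I(\sigma;Z_t)\le n\kappa,$$

since each observed pair contributes at most $2\delta^2$. The chain rule and Pinsker's inequality again apply, proving (9).

#### 3.2.3 Step 2: The Conditional Law of a Row

Fix a node $i$. Let $y_t=(y_{ij})_{j\in N_t(i)}$, and let $\mu_t$ be its law under independent $\mathrm{Bernoulli}(\bar p)$ observations. Let $\phi_t(y)$ be the probability, given $Z_{-i}$, that player $t$'s data with $y_t=y$ are consistent with its messages in the string $\Pi^*$. Define the probability measure $\nu_t\propto\phi_t\mu_t$. It is a function of $(\Pi^*,Z_t)$.

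Given $\tilde\sigma$, the event $\Pi^*=\pi$ is a product of events on the players' data. We will use the following consequence repeatedly.

> **Product property.** Suppose that the $y_t$ are drawn independently from any laws $\lambda_t$, which may depend on $\sigma$. Given $(\sigma,\tilde\sigma,Z_{-i},\Pi^*)$, they are then independent with laws proportional to $\phi_t\lambda_t$.

Set

$$\Lambda_{t,a}=\prod_{j\in N_t(i)}\big(1+\delta y_{ij}x(\sigma_j)_a\big),\qquad\xi_{t,a}=\delta\sum_{j\in N_t(i)}y_{ij}x(\sigma_j)_a,\qquad R_{t,a}=\mathbb E_{\nu_t}\Lambda_{t,a}.$$

By Lemma 7, in every fixed $L^k(\mu_t)$ norm,

$$\xi_{t,a}=O(\sqrt\kappa),\quad\Lambda_{t,a}-1-\xi_{t,a}=O(\kappa),\quad\Lambda_{t,a}^{\pm1}=O(1),\quad\delta^2|y_t|^2=O(\kappa). \tag{10}$$

The same moment bounds hold, under the true law, for $\nu_t$-averages of these variables and their products. Indeed, if $y_t$ alone is redrawn from $\mu_t$, then $\nu_t$ is its conditional law and Jensen's inequality applies. The true law has density $\Lambda_{t,\sigma_i}$ relative to this modified law, so Cauchy–Schwarz transfers the bounds. Reciprocals are controlled by $1/\mathbb E_{\nu_t}W\le\mathbb E_{\nu_t}W^{-1}$.

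Let $B_{t,i}=(I-\mathrm{Cov}_{\nu_t}(y_t))_+$, the positive part, so that $0\preceq B_{t,i}\preceq I$. We claim that

$$\frac{\delta^2}{n}\sum_{i,t}\mathbb E\,\mathrm{tr}\,B_{t,i}\le\eta. \tag{11}$$

Write $Y_i,Z_i$ for the entries incident to $i$, and put $J_i=\mathrm I(Y_i;\Pi^*\mid\sigma,\tilde\sigma,Z_{-i})$. By the chain rule,

$$J_i=\mathrm I(Z_i;\Pi^*\mid\sigma,\tilde\sigma,Z_{-i})+\mathrm I(Y_i;\Pi^*\mid\sigma,\tilde\sigma,Z).$$

One can generate $Z_i$ from $Y_i$ by first erasing each entry independently with probability $1/3$, and then erasing further. By Lemma 6(i), the first term is therefore at most $2J_i/3$. The second terms sum over $i$ to at most $2b$ by the same lemma, because each pair lies in two rows and $\Pi^*$ has at most $2^b$ values given $\tilde\sigma$. Hence $\sum_iJ_i\le6b$.

The true conditional law of $y_t$ is $\nu_t'=\nu_t\Lambda_{t,\sigma_i}/R_{t,\sigma_i}$. By the product property,

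$$\sum_t\mathbb E\,\mathrm{KL}(\nu_t'\|\mu_t)\le J_i+T\kappa.$$

Lemma 8 and Cauchy–Schwarz now bound the left side of (11), with $\nu_t'$ in place of $\nu_t$, by

$$C\sqrt{T\kappa\,\theta^2\,(6b/n+T\kappa)}\le\eta.$$

It remains to compare the two covariances. In nuclear norm they differ by at most

$$\tfrac12\,\mathbb E_{y,y'\sim\nu_t}\Big[|y-y'|^2\,\big|\Lambda_{t,\sigma_i}(y)\Lambda_{t,\sigma_i}(y')/R_{t,\sigma_i}^2-1\big|\Big].$$

After multiplication by $\delta^2$, this has expectation $O(\kappa^{3/2})$ by (10). The trace of the positive part is 1-Lipschitz in nuclear norm, and $T\kappa^{3/2}\le\eta$. This proves (11).

#### 3.2.4 Step 3: Variance in the Directions of the Clusters

Let $X_t$ have rows $x(\sigma_j)$ for $j\in N_t(i)$, and define

$$D_i=\delta^2\sum_tX_t^\top B_{t,i}X_t.$$

This $r\times r$ matrix is positive semidefinite and satisfies $D_i\mathbf 1=0$. We show that there are $e_i\ge0$ with

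$$\mathrm{tr}\,D_i\le\delta^2d\,Q+e_i,\qquad\frac1n\sum_i\mathbb Ee_i\le\eta. \tag{12}$$

The square root of $\mathrm{tr}\,D_i$ is a seminorm of $(X_t)_t$. Split each row as

$$x(\sigma_j)=m_j+\big(m_{j,t}^*-m_j\big)+\big(x(\sigma_j)-x(\tilde\sigma_j)\big)+\big(x(\tilde\sigma_j)-m_{j,t}^*\big).$$

We bound the squared seminorm of each part.

- The first is at most $\delta^2\sum_{j\in N(i)}|m_j|^2$. This is at most $T\kappa$, and by (8) it is within $\eta$ of $\delta^2dQ$ on average over $i$.
- The second and third have average expectation at most $T\kappa(\eta+2\alpha)$, by (8) and (9).
- The rows of the fourth are martingale differences given $(\Pi^*,Z_t)$, and this conditioning fixes $B_{t,i}$. All cross terms vanish. Its expectation is thus at most $\delta^2\sum_t\mathbb E\,\mathrm{tr}\,B_{t,i}$, which is negligible on average by (11).

The triangle inequality and Cauchy–Schwarz give (12).

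We next relate $D_i$ to likelihood ratios. For labels $a,c$, define

$$\Gamma_{ac}=\prod_t\frac{\mathbb E_{\nu_t}[\Lambda_{t,a}\Lambda_{t,c}]}{R_{t,a}R_{t,c}\,\mathbb E_{\mu_t}[\Lambda_{t,a}\Lambda_{t,c}]}.$$

The $t$-th factor is $1+\mathrm{Cov}_{\nu_t}(\Lambda_{t,a},\Lambda_{t,c})/(R_{t,a}R_{t,c})$ divided by $1+\mathrm{Cov}_{\mu_t}(\Lambda_{t,a},\Lambda_{t,c})$. By (10), its logarithm is

$$\mathrm{Cov}_{\nu_t}(\xi_{t,a},\xi_{t,c})-\mathrm{Cov}_{\mu_t}(\xi_{t,a},\xi_{t,c})+O(\kappa^{3/2})$$

in $L^1$. Summing over $t$ gives

$$\log\Gamma_{ac}=(D_i'-D_i)_{ac}+\mathrm{err}_{ac},\qquad\mathbb E|\mathrm{err}_{ac}|\le\eta, \tag{13}$$

where $D_i'=\delta^2\sum_tX_t^\top(\mathrm{Cov}_{\nu_t}(y_t)-I)_+X_t\succeq0$.

Put $\omega=2r^2Q_*$. Let $\mathcal A_i$ be the event that $\mathrm{tr}\,D_i\le\omega$ and $\max_{a,c}|\mathrm{err}_{ac}|\le\omega^2$. Since $\delta^2dQ\le\omega/2$, Markov's inequality shows that $\mathbb P(\mathcal A_i^c)$ is negligible on average over $i$.

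#### 3.2.5 Step 4: Predicting One Label

The stopping rule depends on $\sigma_i$ through $\tilde\sigma_i$. We first remove this dependence. Let $\mathbb P'$ be the law in which $\tilde\sigma_i$ is replaced by an independent uniform label before the same stopping rule is applied.

Given $(\sigma,Z,Y,\tilde\sigma_{<i})$, each value of $\tilde\sigma_i$ has probability at least $\alpha/r$. By Pinsker's inequality, the laws of $(\sigma,Z,Y,\tilde\sigma_{<i},S)$ under $\mathbb P$ and $\mathbb P'$ are within total variation

$$\alpha^{-1}\sqrt{\mathrm I(\tilde\sigma_i;S\mid\sigma,Z,Y,\tilde\sigma_{<i})}.$$

These informations sum over $i$ to at most $\log b$, so the average distance is negligible. The objects $m_i$, $D_i$ and $\mathcal A_i$ are functions of the variables just listed. In particular, $r\,\mathbb P'(\mathcal A_i^c)\le\omega^2$ for all but a negligible fraction of the nodes. Fix such a node and write $D=D_i$ and $\mathcal A=\mathcal A_i$.

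Let $\mathbb P_0$ be obtained from $\mathbb P'$ by drawing every $y_t$ from $\mu_t$. Let $\mathcal G$ be generated by $(\sigma_{-i},\tilde\sigma,Z_{-i},\Pi^*)$. The objects $m_i,D,\Gamma,\mathcal A$ are $\mathcal G$-measurable. On $\mathcal G$, the density of $\mathbb P'(\cdot\mid\sigma_i=a)$ relative to $\mathbb P_0$ is $R_a=\prod_tR_{t,a}$. The product property also gives the exact identity

$$\mathbb E_0[R_aR_c\Gamma_{ac}]=\mathbb E_0\prod_t\frac{\Lambda_{t,a}\Lambda_{t,c}}{\mathbb E_{\mu_t}[\Lambda_{t,a}\Lambda_{t,c}]}=1.$$

Using $\Gamma_{ac}\ge1+\log\Gamma_{ac}$ and (13), we get

$$\mathbb E_0\big[\mathbf 1_{\mathcal A}R_aR_c\,(1-\omega^2+(D_i'-D)_{ac})\big]\le1. \tag{14}$$

Let $\bar R=r^{-1}\sum_aR_a$ and $w=r^{-1}\sum_aR_ax(a)$. Then $w_a=(R_a-\bar R)/r$, and $w/\bar R$ is the posterior mean of $x(\sigma_i)$. In particular $|w|\le\bar R$. Put $U=\mathbb E_0[\mathbf 1_{\mathcal A}|w|^2]$. We use (14) three times.

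First, take $a=c$. This gives $\mathbb E_0[\mathbf 1_{\mathcal A}R_a^2]\le1+C\omega$. Also $\mathbb E_0[\mathbf 1_{\mathcal A}R_a]=\mathbb P'(\mathcal A\mid\sigma_i=a)\ge1-\omega^2$. Hence

$$\mathbb E_0(\mathbf 1_{\mathcal A}R_a-1)^2\le C\omega,\qquad U\le C\omega. \tag{15}$$

Second, average (14) over all $a,c$. The matrix $D_i'$ contributes a nonnegative term. Since $D\mathbf 1=0$, the matrix $D$ contributes $w^\top Dw\le\omega|w|^2$. Thus $\mathbb E_0[\mathbf 1_{\mathcal A}\bar R^2]\le1+C\omega^2$, and

$$\mathbb E_0(\mathbf 1_{\mathcal A}\bar R-1)^2\le C\omega^2. \tag{16}$$

Third, average (14) over the diagonal. We have $r^{-1}\sum_aR_a^2=\bar R^2+r|w|^2$ and $\mathbb E_0[\mathbf 1_{\mathcal A}\bar R^2]\ge1-2\omega^2$. Therefore

$$rU\le\frac1r\sum_a\mathbb E_0[\mathbf 1_{\mathcal A}R_a^2D_{aa}]+C\omega^2.$$

By (15) and (16), $\mathbb E_0[\mathbf 1_{\mathcal A}|R_a^2-\bar R|]\le C\sqrt\omega$. Since $D_{aa}\le\omega$ on $\mathcal A$, we may replace $R_a^2$ by $\bar R$ to obtain

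$$U\le r^{-2}\,\mathbb E'[\mathbf 1_{\mathcal A}\mathrm{tr}\,D]+C\omega^{3/2}.$$

Finally,

$$2\langle m_i,w\rangle-\bar R|m_i|^2\le|w|^2/\bar R\le|w|^2+|w|\,|1-\bar R|.$$

Integrate this over $\mathcal A$ under $\mathbb P_0$, and apply (15), (16) and Cauchy–Schwarz. On $\mathcal A^c$, use $2\langle m_i,x(\sigma_i)\rangle-|m_i|^2\le1$. The result is

$$\mathbb E'\big[2\langle m_i,x(\sigma_i)\rangle-|m_i|^2\big]\le r^{-2}\,\mathbb E'[\mathbf 1_{\mathcal A}\mathrm{tr}\,D]+C\omega^{3/2}. \tag{17}$$

#### 3.2.6 Step 5: Closing the Argument

Both integrands in (17) are bounded. After averaging over $i$, we can therefore return to $\mathbb P$ and include the exceptional nodes, at a negligible cost.

We have $\mathbb E\langle m_i,x(\sigma_i)\rangle=\mathbb E\langle m_i,m_i^*\rangle+O(\alpha)$. By (9), the averaged left side of (17) is at least $\mathbb EQ-\eta$. Applying (12) to the right side gives

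$$\mathbb EQ\le(1-\varepsilon/2)\,\mathbb EQ+Cr^3Q_*^{3/2}+\eta.$$

Also $\mathbb EQ_S\le\mathbb EQ+\eta$ by (9). Choose $c_1$ small and then $C_0$ large. Markov's inequality gives

$$\mathbb P(Q_S>Q_*)\le Cr^3Q_*^{1/2}/\varepsilon+\eta\le\varepsilon/(3r).$$

Outside this event, $S=b$ and $Q_b\le Q_*$.

The output is a function of $\Pi_b$. Under any renaming, its fraction of agreements with $\tilde\sigma$ is at most

$$\frac1r+\sqrt{Q_b}+\frac1n\sum_{a,c}\Big|\sum_{j:\hat\sigma_j=c}\big(x(\tilde\sigma_j)-m_j^b\big)_a\Big|.$$

Given $\Pi_b$, each inner sum consists of martingale differences. The last term thus has expectation at most $r^2/\sqrt n\le\eta$. Replacing $\tilde\sigma$ by $\sigma$ costs at most $\alpha$ in expectation. The expected accuracy is therefore at most

$$\frac1r+\sqrt{Q_*}+\frac{\varepsilon}{3r}+\eta\le\frac{1+\varepsilon}{r}.$$

This completes the proof of Theorem 4. ∎

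## 4. Conclusion

Up to logarithms, the Kesten–Stigum bound is the threshold for clustering a partially observed graph with near-linear memory and few passes, however many clusters there are. Below it, the memory cost is $\tilde\Theta(n/\gamma)$ when the contrast is not small. This answers the tightness question of Chen et al. (2014) for semi-streaming algorithms. It gives no lower bound on running time.

Two questions remain open. For small contrast, our upper and lower bounds can differ by a polynomial in $r$; we expect $n/(\gamma\theta^2)$ to be the true cost. For unbounded $p/q$, our lower bound uses a particular order, and we have not proved it for random order.

## Appendix A. Technical Lemmas

The first lemma collects two standard facts. Both also hold conditionally.

**Lemma 6.** *(i) Let $Y$ have independent coordinates and let $W$ be any random variable. Suppose that a random set $G$, independent of $(Y,W)$, contains each coordinate with probability at most $\pi$. Then $\mathbb E_G\,\mathrm I(Y_G;W)\le\pi\,\mathrm I(Y;W)$.*

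*(ii) If $\Pi$ is the transcript of a deterministic two-party protocol on inputs $U,V$, then $\mathrm I(U;V\mid\Pi)\le\mathrm I(U;V)$.*

*Proof.* For (i), independence and the chain rule give $\mathrm I(Y_G;W)\le\sum_{e\in G}\mathrm I(Y_e;W\mid Y_{<e})$. Average over $G$. For (ii), a message $m$ determined by $U$ satisfies $\mathrm I(U;V)=\mathrm I(m;V)+\mathrm I(U;V\mid m)$. Apply this to each message, conditioning on the earlier ones. ∎

**Lemma 7.** *Let $w_j$ be independent and centered, with $|w_j|\le\sqrt\kappa\le1/2$ and $\sum_j\mathbb Ew_j^2\le\kappa$. Put $\xi=\sum_jw_j$ and $\Lambda=\prod_j(1+w_j)$. For every fixed $k$,*

$$\|\xi\|_k\le C_k\sqrt\kappa,\quad\Big\|\sum_jw_j^2\Big\|_k\le C_k\kappa,\quad\|\Lambda^{\pm1}\|_k\le C_k,\quad\|\Lambda-1-\xi\|_k\le C_k\kappa.$$

*Proof.* Bernstein's inequality gives the first two bounds. The third follows from $\mathbb E(1+w_j)^{\pm k}\le\exp(C_k\mathbb Ew_j^2)$. For the fourth, use $|\log\Lambda-\xi|\le\sum_jw_j^2$ and $|\Lambda-1-\log\Lambda|\le(1+\Lambda)\log^2\Lambda$. ∎

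**Lemma 8.** *Let $\mu=\mathrm{Bernoulli}(\bar p)^{\otimes N}$, $v=\bar p(1-\bar p)$ and $y=(Y-\bar p\mathbf 1)/\sqrt v$. Every law $\nu$ on $\{0,1\}^N$ satisfies*

$$\mathrm{tr}\,(I-\mathrm{Cov}_\nu(y))_+\le2\sqrt{N\,\mathrm{KL}(\nu\|\mu)/v}.$$

*Proof.* Let $p_j=\nu(Y_j=1\mid Y_{<j})$ and $\hat y_j=(Y_j-p_j)/\sqrt{p_j(1-p_j)}$. If the denominator vanishes, let $\hat y_j$ be an independent random sign. The $\hat y_j$ are centered and orthonormal, and

$$v\,\mathbb E\big[(y_j-\hat y_j)^2\mid Y_{<j}\big]=(p_j-\bar p)^2+\big(\sqrt{p_j(1-p_j)}-\sqrt v\big)^2=1-\beta_j^2,$$

where $\beta_j=\sqrt{p_j\bar p}+\sqrt{(1-p_j)(1-\bar p)}$. Since $1-\beta_j^2\le-2\log\beta_j\le\mathrm{KL}(p_j\|\bar p)$, the chain rule gives $\mathbb E|y-\hat y|^2\le\mathrm{KL}(\nu\|\mu)/v$. Hence every orthogonal projection $F$ satisfies

$$\sqrt{\mathrm{tr}(F\,\mathrm{Cov}_\nu(y))}\ge\sqrt{\mathrm{tr}\,F}-\sqrt{\mathrm{KL}(\nu\|\mu)/v}.$$

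Take $F$ to project onto the eigenvectors with eigenvalue below one. ∎

## Appendix B. Proof of Theorem 1

*Part (a).* The nonzero eigenvalues of $\mathbb E\mathbf M$ lie in $[1/2,2]$. Their eigenspace is spanned by the cluster indicators. Let $F$ be the projection onto it.

A symmetric matrix with independent centered entries bounded by one, and row variances at most $V$, has norm $O(\sqrt{V+\log n})$ with high probability (Bandeira and van Handel, 2016). Hence

$$\zeta^2:=\|\mathbf M-\mathbb E\mathbf M\|^2\le\frac{C(nq'+Kp'+\log n)}{g^2K^2}.$$

Under our assumptions this is an arbitrarily small constant.

Let $f(z)$ be the probability that a binomial variable with $k=\lceil C\log n\rceil$ trials and success probability $1/2+(z-1/4)/4$ exceeds $k/2$. This polynomial is within $n^{-2}$ of zero on $[-0.1,0.1]$ and of one on $[0.4,2.1]$. By the Davis–Kahan theorem,

$$\|f(\mathbf M)-F\|_{\mathrm{Frob}}^2\le Cr\zeta^2+o(1).$$

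Call a node *good* if its rows in these two matrices are within $0.01/\sqrt K$. At most $\epsilon n$ nodes are not good, where $\epsilon$ is an arbitrarily small constant.

Multiplying by a normalized random sign matrix with $O(\log n)$ columns preserves all row distances within ten percent, by the Johnson–Lindenstrauss lemma. The product takes $k$ passes and $\tilde O(n)$ bits to compute, at polylogarithmic precision. The rows of $F$ agree within clusters and are at least $1/\sqrt K$ apart across clusters. So good points are within $\Delta=0.05/\sqrt K$ of each other inside a cluster, and more than $16\Delta$ apart across clusters.

While some point has at least $K/4$ unassigned points within distance $\Delta$, form a class from the unassigned points within distance $2\Delta$ of it. A class meets the good points of at most one cluster. If its inner ball contains an unassigned good point, it takes all the remaining good points of that cluster.

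At most $4\epsilon r$ classes have no such point, and each disturbs at most one cluster. At most $4\epsilon r$ clusters have fewer than $K/4$ good points. There are at most $(1+4\epsilon)r$ classes, and we keep the $r$ largest. The total number of errors is $O(\epsilon n)$.

*Part (b).* Let $V_l$ be nested samples at rates $\alpha_l=\min\{1,2^l\alpha_0\}$. Condition (2) ensures $\alpha_0\le1$, and we have $\alpha_0K\ge C_1\log n$. With high probability, every cluster has between $\alpha_lK/4$ and $4\alpha_lK$ nodes in every $V_l$.

The first pass stores $O(\alpha_0^2(n^2q'+nKp')+\log n)$ edges. The first term is $\tilde O(n/(\gamma\theta^2))$. The second is at most twice the first if $p\le2q$, and is $O(n\log n)$ otherwise.

On $V_0$, maximize the sum of $A_e-(p'+q')/2$ over the pairs placed together. By Bernstein's inequality, a partition that differs from the truth on $N$ pairs scores at least as well with probability at most $\exp(-cNg^2/p')$.

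Put $k=\alpha_0K/4$, and call a node *far* if it lies in at least $k/3$ of these differing pairs. Two nodes that are not far are together in the candidate exactly when they are together in the truth. A wrong partition therefore has $f\ge1$ far nodes, and $N\ge fk/6$. There are at most $n^{2f}$ partitions with $f$ far nodes. For large $C_1$, a union bound shows that the maximizer is correct.

Now suppose that the clusters $C_a$ of $V_l$ are known. For a new node, let $z_a$ be its number of edges into $C_a$, minus $q'|C_a|$. Put $h=\alpha_lKg$. The correct coordinate has mean in $[h/4,4h]$, and the others have mean zero. By Bernstein's inequality, all deviations are at most $h/32$ with high probability.

Consider an incorrect coordinate with edge count $N_a$ and mean count $\mu_a$. With high probability, $z_a^2\le C\mu_a\log^2n$ if $\mu_a\ge1$, and $z_a^2\le\mu_a+CN_a\log n$ otherwise. Summing over $a$ gives

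$$\|z\|^2\le Ch^2+C(\alpha_lnq'+1)\log^2n=h^2\cdot\tilde O\big(1+1/(\alpha_l\gamma)\big).$$

CountSketch is a linear sketch that uses $O(w\log n)$ counters to estimate all coordinates within $\|z\|/\sqrt w$, with high probability. Taking $w=\tilde O(1+1/(\alpha_l\gamma))$ identifies the correct cluster. There are $O(\alpha_ln)$ new nodes, so the phase uses $\tilde O(n+n/\gamma)$ bits. There are $O(\log n)$ phases. ∎
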